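# Sharp Worst-Case Convergence Rate for the Responsive Distribution of a One-Dimensional G-normal Random Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim\mathcal N(0,[\underline\sigma^2,\overline\sigma^2])$ with $0<\underline\sigma<\overline\sigma$. The responsive distribution of a test function $\phi$ is the terminal law of the optimally controlled diffusion that realizes $\mathbb E[\phi(X)]$. Pei, Peng, Yue and Zheng approximated it by a backward–forward trinomial tree. They obtained weak$^*$ convergence, without a rate, for $\phi\in C_b^2$ and under an assumed comparison principle.

We remove the comparison assumption. Under the usual stability condition, the tree converges in the 1-Wasserstein distance, uniformly in time, for every non-affine continuous $\phi$ of polynomial growth. If $\phi$ is also locally Hölder with a polynomially growing constant, the error is $O(|\log h|^{-1/2})$, where $h$ is the spatial step. For every $M\ge1$ this is the exact worst-case order on suitable $C^M$ balls, and no method that reads $\phi$ only on the grid does better there. For test functions of finite type, such as $x^3$ and $\sin 3x$, the error is $O(h^\kappa)$ for some $\kappa>0$.

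## 1. Introduction

Peng's theory of sublinear expectations [16] describes randomness whose volatility is only known to lie in an interval. Its basic object is the $G$-normal random variable $X\sim\mathcal N(0,[\underline\sigma^2,\overline\sigma^2])$. Throughout this paper $X$ is one-dimensional and $0<\underline\sigma<\overline\sigma$. Put
$$\lambda=\tfrac12\underline\sigma^2,\qquad \Lambda=\tfrac12\overline\sigma^2,\qquad a(r)=\begin{cases}\Lambda,&r\ge0,\\ \lambda,&r<0,\end{cases}\qquad G(r)=a(r)r.$$
The function $u(t,x)=P_t\phi(x):=\mathbb E[\phi(x+\sqrt t\,X)]$ solves the $G$-heat equation
$$u_t=G(u_{xx}),\qquad u(0,\cdot)=\phi.\tag{1.1}$$

Much is known about approximating the number $\mathbb E[\phi(X)]$. Monotone schemes converge by the theorem of Barles and Souganidis [1]. Krylov [8] and Song [19] proved algebraic rates in Peng's central limit theorem, and Song [20] recently obtained the order $n^{-1/2}\log n$ for Lipschitz tests under a third moment condition. These results concern values, and do not address the laws that attain them.

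Those laws come from stochastic control. Call a process $Y_s=\int_0^s\sigma_r\,dB_r$ *admissible* if $B$ is a Brownian motion on some filtered probability space and $\sigma$ is progressively measurable with values in $[\underline\sigma,\overline\sigma]$. Then [2, 16]
$$P_t\phi(x)=\sup_Y E\,\phi(x+Y_t).\tag{1.2}$$
For $(t,x)=(1,0)$ the supremum is attained by any weak solution of
$$dX_s^*=\sqrt{2a\big(u_{xx}(1-s,X_s^*)\big)}\,dB_s,\qquad X_0^*=0.\tag{1.3}$$
A weak solution exists because the coefficient is Borel, bounded and bounded away from zero [6, Chapter 2, §6]. We fix one.

**Definition 1.1** (Responsive distribution [15]). Let $\mu_s$ be the law of $X^*_s$. The responsive distribution of $\phi$ is $\mu_\phi:=\mu_1$.

Pei, Peng, Yue and Zheng [15] introduced this notion and computed it with two coupled trinomial trees, in the spirit of Kushner and Dupuis [10]. Their main theorem states that the forward tree converges weakly$^*$ to a weak solution of the Fokker–Planck equation of (1.3). It takes $\phi\in C_b^2(\mathbb R)$ and gives no rate. It also assumes a comparison principle for a discontinuous equation satisfied by $G(u_{xx})$.

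We prove the following for the same scheme, under its usual stability condition.

1. For every non-affine continuous $\phi$ of polynomial growth, the tree converges in the 1-Wasserstein distance, uniformly in time. No comparison principle is assumed (Theorem 4.3(i)).
2. If $\phi$ also satisfies the weighted Hölder condition (3.6), the error is $O(|\log h|^{-1/2})$ (Theorem 4.3(ii)).
3. This order is optimal in the worst case over suitable $C^M$ balls, among all methods based on the grid values of $\phi$. Even for a single function in $C_c^\infty$, the tree need not converge at an algebraic rate (Theorem 5.1).
4. For $\phi$ of finite type (Definition 4.1), the error is $O(h^\kappa)$ for some $\kappa>0$ (Theorem 4.3(iii)). This covers all the numerical examples of [15].

Our route avoids discrete second derivatives. We show that $\phi\mapsto\mathbb E[\phi(X)]$ is differentiable at non-affine $\phi$, uniformly over Lipschitz directions, with derivative $\mu_\phi$ and an explicit remainder. Convergence of values then forces convergence of maximizers. This last implication is a classical principle of convex analysis; see [17].

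The remainder is governed by the size of the set where $u_{xx}$ is small. Flat interfaces in two-phase problems of a related kind were studied by Kriventsov and Soria-Carro [5]. We need a bound that also holds at degenerate points and has the correct dependence on $t$ as $t\downarrow0$. It takes the form of a Remez inequality; see [13] for such inequalities for elliptic equations. We derive it from the Lyapunov functionals of Zelenyak [22] and Matano [14], as presented in [12]. Our use of Gaussian weights in backward self-similar variables is modelled on Poon's approach to unique continuation [18].

Section 2 recalls the two trees, and Section 3 estimates the error of the backward one. Section 4 proves convergence of the responsive distribution, and Section 5 shows that the rate is optimal. Section 6 concludes. The longer proofs are in Appendix A.

## 2. The Coupled Trinomial Tree Schemes

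This section recalls the schemes of [15]. Let $\Delta t=1/N$ and $t_n=n\Delta t$. The following condition is in force throughout.

**Assumption 2.1** (Stability condition). $0<h\le\frac12$ and $\overline\sigma^2\Delta t\le h^2$.

### 2.1 Backward tree

With $\delta_h^2f(x)=h^{-2}\big(f(x+h)-2f(x)+f(x-h)\big)$, define
$$Sf=f+\Delta t\,G(\delta_h^2f)=\max_{b\in[\lambda,\Lambda]}\big(f+b\,\Delta t\,\delta_h^2f\big).$$
By Assumption 2.1, $S$ is a maximum of Markov operators, so it is monotone and sublinear. The backward tree computes $U^n=S^{N-n}\phi$ on $h\mathbb Z$.

### 2.2 Forward tree

Let $X_0^h=0$ and $a_n=a\big(\delta_h^2U^{n+1}(X_n^h)\big)$. Given $X_n^h$, the chain jumps by $\pm h$ with probability $a_n\Delta t/h^2$ each, and otherwise stays in place. The forward tree computes the law $\mu_n^h$ of $X_n^h$. We write $\mu(f)=\int f\,d\mu$. Induction on $n$ gives
$$\mu_n^h(U^n)=S^N\phi(0),\qquad \mu_n^h(f)\le S^nf(0)\quad\text{for every }f.\tag{2.1}$$

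Errors are measured in the 1-Wasserstein distance
$$\mathcal W(\mu,\nu)=\sup_{\psi\in\mathrm{Lip}_1}\big(\mu(\psi)-\nu(\psi)\big),$$
where $\mathrm{Lip}_1$ is the set of 1-Lipschitz functions vanishing at $0$.

**Remark 2.1.** If $\phi$ is affine, every control is optimal. The convention $a(0)=\Lambda$ then makes both the tree and (1.3) use the volatility $\overline\sigma$, and convergence is the classical central limit theorem. We exclude this case below.

## 3. Numerical Analysis of the Backward Tree

### 3.1 Function spaces and regularity

Let $\langle x\rangle=(1+x^2)^{1/2}$ and fix an integer $m\ge2$. Let $C_m$ be the space of continuous $f$ with $f(x)/\langle x\rangle^m\to0$ as $|x|\to\infty$, normed by $\|f\|=\sup_x|f(x)|/\langle x\rangle^m$. Every continuous function of polynomial growth lies in some $C_m$. Positive constants $c,C$ may depend on $\lambda,\Lambda,m$ and on the class of test functions under discussion, but not on the mesh.

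Admissible processes satisfy the exponential martingale inequality
$$\mathbb P\Big(\sup_{s\le t}|Y_s|\ge r\Big)\le2e^{-r^2/(4\Lambda t)}.\tag{3.1}$$
Hence (1.2) defines $P_t$ on $C_m$. On bounded time intervals, and for Lipschitz $\psi$,
$$\|P_tf-P_tg\|\le C\|f-g\|,\qquad |P_t(f+\psi)-P_tf-\psi|\le\overline\sigma\sqrt t\,\mathrm{Lip}(\psi).\tag{3.2}$$
Bounded Lipschitz functions are dense in $C_m$. So $(P_t)$ is a strongly continuous semigroup on $C_m$, and $P_t\phi$ is a viscosity solution of (1.1) for each $\phi\in C_m$.

We use the cylinders
$$Q(\tau,x)=[\tau,2\tau]\times[x-\sqrt\tau,x+\sqrt\tau],\qquad \widehat Q(\tau,x)=[\tau/2,2\tau]\times[x-2\sqrt\tau,x+2\sqrt\tau],$$
and the averaged norms $\|g\|_{p,Q}=(|Q|^{-1}\iint_Q|g|^p)^{1/p}$. The class $H^{1,2}_{\rm loc}$ consists of the functions $z$ with $z,z_t,z_x,z_{xx}\in L^2_{\rm loc}$. Three classical estimates are needed. In them $C$, $\alpha\in(0,1)$ and $q>2$ depend only on $\lambda,\Lambda$.

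**(R1)** (Evans–Krylov estimate [7, 21].) A viscosity solution of $u_t=G(u_{xx})$ on $(0,\infty)\times\mathbb R$ is $C^{1,2}$. For $g\in\{u_t,u_{xx}\}$,
$$\tau\sup_Q|g|+\tau^{1+\alpha/2}[g]_{\alpha,Q}\le C\sup_{\widehat Q}|u|,$$
where $[\cdot]_{\alpha,Q}$ is the parabolic Hölder seminorm.

**(R2)** Let $z\in H^{1,2}_{\rm loc}((0,\infty)\times\mathbb R)$ satisfy $z_t=bz_{xx}$ a.e., with $b$ measurable and $\lambda\le b\le\Lambda$. Then $z$ and $z_x$ are continuous, and
$$\sqrt\tau\sup_Q|z_x|+\tau\|z_{xx}\|_{q,Q}\le C\sup_{\widehat Q}|z|.$$
Indeed, $y=z_x$ is a weak solution of $y_t=(by_x)_x$. Caccioppoli's inequality and interpolation bound $y$ locally in $L^2$ by $\sup|z|$. One then applies the De Giorgi–Nash–Moser theorem [11, Chapter III] and higher integrability of the gradient [3]. See also [9].

**(R3)** (Krylov's estimate [6, Chapter 2, §§2–3], after scaling.) For an admissible $Y$, a bounded stopping time $T$ and a Borel function $g\ge0$,
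$$E\Big[\int_T^{T+\tau}g(s,Y_s)\,ds\,\Big|\,\mathcal F_T\Big]\le C\tau^{1/4}\|g\|_{L^2(\mathbb R^2)}.$$

By (R1), (3.1) and Itô's formula, $u(1-s,Y_s)$ is a supermartingale on $[0,1]$ for every admissible $Y$. It is a martingale for $Y=X^*$.

As in [15], up to a factor $2$, we introduce the auxiliary variable $w=G(u_{xx})=u_t$.

**Lemma 3.1.** For $\phi\in C_m$, the function $w$ belongs to $H^{1,2}_{\rm loc}((0,\infty)\times\mathbb R)$ and
$$w_t=a(w)w_{xx}\quad\text{a.e.}\tag{3.3}$$
The functions $w$ and $w_x$ are continuous. For $0<\tau\le3$ and $Q=Q(\tau,x)$,
$$\sup_Q\big(|w|+|w_x|\big)+\|w_{xx}\|_{2,Q}\le C\|\phi\|\,\tau^{-2}\langle x\rangle^m.\tag{3.4}$$

The proof is in Appendix A.1.

### 3.2 Error of the perturbed value function

Set $\delta=h^{\alpha/4}$ and $e_h(\phi)=\|P_\delta\phi-\phi\|+\sqrt\delta$. By strong continuity and (3.2), $e_h\to0$ uniformly on compact subsets of $C_m$ as $h\to0$.

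**Lemma 3.2.** Let $\phi$ lie in a bounded subset of $C_m$. For $\psi\in\mathrm{Lip}_1$ and $0\le n\le N$,
$$\big\|S^n(U^n+\psi)-P_{t_n}(P_{1-t_n}\phi+\psi)\big\|\le Ce_h(\phi).\tag{3.5}$$
Suppose in addition that, for some $K>0$ and $\beta\in(0,1]$,
$$|\phi(x+y)-\phi(x)|\le K\langle x\rangle^m|y|^\beta\qquad(x\in\mathbb R,\ |y|\le1).\tag{3.6}$$
Then $e_h(\phi)\le Ch^{\alpha\beta/8}$, where $C$ also depends on $K$ and $\beta$.

The proof is in Appendix A.2. Any positive power of $h$ is enough for our purposes.

## 4. Convergence of the Responsive Distribution

**Assumption 4.1.** $\mathcal K$ is a compact subset of $C_m$ that contains no affine function.

For example, $\mathcal K$ may consist of a single non-affine function.

### 4.1 The $w$-equation and the switching set

Fix $t_*\in(0,3]$ and $x_0\in\mathbb R$. For $0<\theta<t_*$ put
$$H(\theta)=\int e^{-\xi^2/(4\lambda)}\,w^2\,d\xi,\qquad D(\theta)=\int e^{-\xi^2/(4\Lambda)}\,(w^2+\theta w_x^2)\,d\xi,$$
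where $w$ and $w_x$ are evaluated at $(t_*-\theta,\,x_0+\sqrt\theta\,\xi)$.

**Lemma 4.1** (Three-time inequality). Let $\phi\in C_m$, $0<2\theta_1\le\theta_0<t_*$ and $\gamma\ge1$. With $C=C(\lambda,\Lambda)$,
$$4^\gamma H(\theta_0/2)\le C\gamma\Big[D(\theta_0)+(\theta_0/\theta_1)^{2\gamma}D(\theta_1)\Big].\tag{4.1}$$

**Lemma 4.2** (Order of vanishing). Let Assumption 4.1 hold.

(i) The set $\mathcal K'=\{P_t\phi:\phi\in\mathcal K,\ 0\le t\le2\}$ also satisfies Assumption 4.1.

(ii) There are $C_1>0$ and $r_0\in(0,\frac12]$ such that, for $\phi\in\mathcal K$, $\tau\in(0,1]$, $t\in[\tau,2\tau]$, $x_0\in\mathbb R$ and $0<r\le r_0$,
$$\max_{|x-x_0|\le r\langle x_0\rangle}\big(|w|+|w_x|\big)(t,x)\ge r^{C_1\langle x_0\rangle^2/\tau}.$$

**Theorem 4.1** (Remez inequality). Under Assumption 4.1, for $\phi\in\mathcal K$, $\tau\in(0,1]$, $x_0\in\mathbb R$ and $\varepsilon>0$,
$$\frac{\big|\{|u_{xx}|\le\varepsilon\}\cap Q(\tau,x_0)\big|}{|Q(\tau,x_0)|}\le C\,\varepsilon^{c\tau/\langle x_0\rangle^2}.\tag{4.2}$$
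In particular, the switching set $\{u_{xx}=0\}$ is Lebesgue null in $(0,1]\times\mathbb R$.

These three results are proved in Appendices A.3–A.6. The exponent in (4.2) degenerates as $\tau\downarrow0$, because $\phi$ may be affine on an interval. The next condition rules out such flatness.

**Definition 4.1.** A function $\phi$ is of *finite type* if, for some $d\ge2$, it belongs to $C^{d+1}(\mathbb R)$, its derivative $\phi^{(d+1)}$ is bounded, and
$$\inf_x\sum_{j=2}^d|\phi^{(j)}(x)|>0.$$
In this case we take $m=d+2$.

Polynomials of degree at least two and non-constant periodic real-analytic functions are of finite type.

**Lemma 4.3.** Let $\phi$ be of finite type. For every interval $J$ of length at most $2$ and every $\varepsilon\in(0,1)$,
$$\big|\{|u_{xx}|\le\varepsilon\}\cap((0,1]\times J)\big|\le C\varepsilon^c.$$

The proof is in Appendix A.7.

### 4.2 Differentiability of the $G$-expectation

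**Theorem 4.2.** Let Assumption 4.1 hold. For $\phi\in\mathcal K$, $s\in(0,1]$, $\psi\in\mathrm{Lip}_1$ and $0<\varepsilon\le e^{-1}$,
$$0\le\frac{P_s(P_{1-s}\phi+\varepsilon\psi)(0)-P_1\phi(0)}{\varepsilon}-\mu_s(\psi)\le\omega(\varepsilon),\tag{4.3}$$
where $\omega(\varepsilon)=C|\log\varepsilon|^{-1/2}$. If $\phi$ is of finite type, one may take $\omega(\varepsilon)=C\varepsilon^c$, with constants depending on $\phi$.

**Proof sketch.** By Itô's formula, the remainder is an integral along $X^*$ over the set where the perturbation changes the feedback. By Theorem 4.1, (R2) and (R3), times at distance about $\tau$ from $s$ contribute at most $C\sqrt\tau\min\{1,(\tau|\log\varepsilon|)^{-1}\}$. Summing over dyadic $\tau$ gives (4.3). The full proof is in Appendix A.8. $\square$

**Corollary 4.1** (Stability of maximizers). Let Assumption 4.1 hold, $\phi\in\mathcal K$ and $0<\eta\le e^{-2}$. If $Y$ is admissible and $E\phi(Y_1)\ge\mathbb E[\phi(X)]-\eta$, then
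$$\sup_{s\le1}\mathcal W(\mathrm{Law}(Y_s),\mu_s)\le C|\log\eta|^{-1/2}.$$
In particular, all optimal controls have the same one-time marginals.

**Proof.** Let $f=P_{1-s}\phi$. The supermartingale property gives $Ef(Y_s)\ge P_1\phi(0)-\eta$. By (1.2), $E(f+\varepsilon\psi)(Y_s)\le P_s(f+\varepsilon\psi)(0)$. Subtracting and using (4.3), we get
$$E\psi(Y_s)\le\mu_s(\psi)+\omega(\varepsilon)+\eta/\varepsilon.$$
Take $\varepsilon=\sqrt\eta$. $\square$

### 4.3 Wasserstein convergence of the forward tree

We now state the main result. Write
$$\mathcal E_h(\phi)=\max_{0\le n\le N}\mathcal W(\mu_n^h,\mu_{t_n}).$$

**Theorem 4.3.** Let Assumptions 2.1 and 4.1 hold.

(i) If $\phi\in\mathcal K$ and $e_h(\phi)\le e^{-2}$, then $\mathcal E_h(\phi)\le C|\log e_h(\phi)|^{-1/2}$. In particular, $\mathcal E_h(\phi)\to0$ as $h\to0$ for every non-affine continuous $\phi$ of polynomial growth.

(ii) If every $\phi\in\mathcal K$ satisfies (3.6) with the same $K$ and $\beta$, then
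$$\sup_{\phi\in\mathcal K}\mathcal E_h(\phi)\le\frac{C}{\sqrt{|\log h|}}.$$

(iii) If $\phi$ is of finite type, there are $C,\kappa>0$, depending on $\phi,\underline\sigma,\overline\sigma$, such that $\mathcal E_h(\phi)\le Ch^\kappa$.

**Proof.** The case $n=0$ is trivial. Let $n\ge1$, $\psi\in\mathrm{Lip}_1$ and $0<\varepsilon\le e^{-1}$. Using (2.1), then Lemma 3.2 twice, and then Theorem 4.2,
$$\begin{aligned}\varepsilon\,\mu_n^h(\psi)&=\mu_n^h(U^n+\varepsilon\psi)-S^N\phi(0)\\&\le S^n(U^n+\varepsilon\psi)(0)-S^N\phi(0)\\&\le P_{t_n}(P_{1-t_n}\phi+\varepsilon\psi)(0)-P_1\phi(0)+Ce_h(\phi)\\&\le\varepsilon\,\mu_{t_n}(\psi)+\varepsilon\,\omega(\varepsilon)+Ce_h(\phi).\end{aligned}$$
If $e_h(\phi)\le e^{-2}$, take $\varepsilon=\sqrt{e_h(\phi)}$ and the supremum over $\psi$. This gives
$$\mathcal E_h(\phi)\le\omega\big(\sqrt{e_h(\phi)}\big)+C\sqrt{e_h(\phi)},$$
which proves (i).

Under (3.6) we have $e_h(\phi)\le Ch^{\alpha\beta/8}$, and functions of finite type satisfy (3.6) with $\beta=1$. This proves (ii) and (iii) for small $h$. For the remaining $h$, use $\mathcal E_h\le2\overline\sigma$, which holds because all the second moments are at most $\overline\sigma^2$. $\square$

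**Remark 4.1.** By Itô's formula, $(\mu_s)$ is a weak solution of
$$\partial_s\mu=\partial_{xx}\big(a(u_{xx}(1-s,\cdot))\,\mu\big),\qquad\mu_0=\delta_0.$$
Spreading $\mu_n^h$ over its space–time cells adds only $O(h)$ to the error. So Theorem 4.3(i), together with Remark 2.1, contains the weak$^*$ convergence theorem of [15].

The feedback also converges along the chain. The proof is in Appendix A.9.

**Corollary 4.2.** For every non-affine $\phi\in C_m$,
$$\lim_{h\to0}\ \Delta t\sum_{n<N}\mathbb P\Big(a_n\ne a\big(u_{xx}(1-t_n,X_n^h)\big)\Big)=0.$$

## 5. Optimality of the Rate

The lower bound uses the standard two-point argument. We construct two test functions that agree on the grid and have well-separated responsive distributions. Write $\|f\|_{C^M}=\max_{j\le M}\sup|f^{(j)}|$.

**Proposition 5.1.** Let $M\ge1$, and let $\phi\in C_c^\infty(\mathbb R)\setminus\{0\}$ vanish on a nonempty bounded open interval $I$. There is $c>0$ such that, for all small $h$, some $\psi_h\in C_c^\infty(I)$ satisfies
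$$\psi_h=0\text{ on }h\mathbb Z,\qquad\|\psi_h\|_{C^M}\le h,\qquad\mathcal W(\mu_{\phi+\psi_h},\mu_{\phi-\psi_h})\ge c\,|\log h|^{-1/2}.$$

The proof is in Appendix A.10.

**Theorem 5.1.**

(i) Let $M\ge1$, let $\phi_0\in C_c^\infty(\mathbb R)$ have $\max|\phi_0|=1$, and put
$$\mathcal B=\{\phi\in C_c^\infty(\mathbb R):\|\phi-\phi_0\|_{C^M}\le\tfrac14\}.$$
For all small $h$,
$$\frac{c}{\sqrt{|\log h|}}\le\sup_{\phi\in\mathcal B}\mathcal W(\mu_N^h,\mu_\phi)\le\frac{C}{\sqrt{|\log h|}}.$$
The lower bound remains true if $\mu_N^h$ is replaced by any probability measure with finite first moment that is determined by $\phi|_{h\mathbb Z}$.

(ii) Let $h_N\to0$ satisfy Assumption 2.1 for large $N$, and let $0<\eta_N\to0$. There is $\phi\in C_c^\infty(\mathbb R)\setminus\{0\}$ such that
$$\limsup_{N\to\infty}\frac{\mathcal W(\mu_N^{h_N},\mu_\phi)}{\eta_N|\log h_N|^{-1/2}}=\infty.$$

**Proof.** (i) The functions in $\mathcal B$ are uniformly bounded and uniformly Lipschitz, so the closure of $\mathcal B$ in $C_m$ is compact. Its elements are bounded and have oscillation at least $\frac12$, so none is affine. Theorem 4.3(ii) gives the upper bound.

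For small $h$, the functions $\phi_0\pm\psi_h$ of Proposition 5.1 lie in $\mathcal B$ and produce the same output. By the triangle inequality, the error is at least $\frac c2|\log h|^{-1/2}$ for one of them.

(ii) Take $\phi_0$ as in (i). Choose disjoint open intervals $J_1,J_2,\dots$ inside a bounded interval on which $\phi_0$ vanishes. We construct $\phi_j$, $N_j$ and $r_j>0$ by induction. Write $\mathsf h_j=h_{N_j}$ and $b_j=j\eta_{N_j}|\log\mathsf h_j|^{-1/2}$.

At step $j$, pick an open interval $I_j\subset J_j$ that avoids $\mathsf h_i\mathbb Z$ for all $i<j$. Apply Proposition 5.1 to $\phi_{j-1}$ and $I_j$ with $M=j$, and call its constant $c_j$. Choose $N_j>N_{j-1}$ so large that the proposition applies and
$$4j\eta_{N_j}\le c_j,\qquad \mathsf h_j\le2^{-j}\min\{1,r_1,\dots,r_{j-1}\}.$$
For a suitable sign, the tree with $N_j$ steps has error at least $2b_j$ on $\phi_j:=\phi_{j-1}\pm\psi_{\mathsf h_j}$.

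An optimal control for $f$ is $2\sup|f-\phi_j|$-optimal for $\phi_j$. By Corollary 4.1 there is therefore $r_j>0$ such that $\sup|f-\phi_j|\le r_j$ implies $\mathcal W(\mu_f,\mu_{\phi_j})\le b_j$. This completes step $j$.

The sequence $\phi_j$ converges in every $C^M$ to some $\phi\in C_c^\infty\setminus\{0\}$. This limit agrees with $\phi_j$ on $\mathsf h_j\mathbb Z$, and $\sup|\phi-\phi_j|\le r_j$. So the tree with $N_j$ steps has error at least $b_j$ on $\phi$. $\square$

## 6. Conclusions

In one dimension and for $0<\underline\sigma<\overline\sigma$, the responsive distribution of a non-affine continuous test function of polynomial growth is the derivative of the $G$-expectation at that function. This gives Wasserstein convergence of the coupled trees without a comparison assumption. For Hölder test functions the error is $O(|\log h|^{-1/2})$, and bounds on finitely many derivatives do not improve this order in the worst case. A non-flatness condition, such as finite type, does give an algebraic rate.

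We have not determined the best exponent $\kappa$ for finite type. We make no claim about convergence of densities.

## Appendix A. Full Proofs

### A.1 Proof of Lemma 3.1

Difference quotients of $G$ lie in $[\lambda,\Lambda]$. Hence $\eta^{-1}\big(u(t+\eta,x)-u(t,x)\big)$ solves an equation of the form in (R2). By (R1) these functions converge to $w$ locally uniformly as $\eta\downarrow0$. By (R2) they are bounded in $H^{1,2}_{\rm loc}$. Thus $w\in H^{1,2}_{\rm loc}$.

Differentiate $u_{xx}=G^{-1}(w)$ in $t$. Since $w_t=0$ a.e. on $\{w=0\}$, the Sobolev chain rule gives $w_{xx}=w_t/a(w)$ a.e. This is (3.3).

Finally, $|w(t,x)|\le C\|\phi\|t^{-1}\langle x\rangle^m$ for $t\le6$, by (R1) and (3.2). Applying (R2) to $w$ gives the continuity and (3.4). $\square$

### A.2 Proof of Lemma 3.2

Since $|\delta_h^2\langle x\rangle^m|\le C\langle x\rangle^m$, monotonicity and sublinearity give
$$\|Sf-Sg\|\le(1+C\Delta t)\|f-g\|.$$
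For $t\in[\delta,2]$, (R1) and $\Delta t\le Ch^2$ give
$$\|P_{t+\Delta t}f-SP_tf\|\le C\,\Delta t\,h^\alpha\delta^{-2}\|f\|=C\,\Delta t\,\delta^2\|f\|.$$
Summing these errors bounds $\|S^nP_\delta f-P_{t_n}P_\delta f\|$ by $C\delta^2\|f\|$. Therefore
$$\|S^nf-P_{t_n}f\|\le C\big(\|P_\delta f-f\|+\delta^2\|f\|\big),\qquad 0\le n\le N.\tag{A.1}$$

Taking $f=\phi$ gives $\|U^n-P_{1-t_n}\phi\|\le Ce_h(\phi)$. For $f=P_{1-t_n}\phi+\psi$, the semigroup property and (3.2) give $\|P_\delta f-f\|\le Ce_h(\phi)$. A second use of (A.1) proves (3.5).

Under (3.6), $|\phi(x+y)-\phi(x)|\le C\langle x\rangle^m(|y|^\beta+|y|^m)$ for all $y$. By (1.2) and (3.1), $\|P_\delta\phi-\phi\|\le C\delta^{\beta/2}$, which gives the last assertion. $\square$

### A.3 A Lyapunov identity

The following is the Zelenyak–Matano construction [22, 14, 12].

**Lemma A.1.** Let $F$ and $\rho$ be smooth functions of $(\xi,z,p)\in\mathbb R^3$ with
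$$\rho_\xi+p\rho_z+(F\rho)_p=0.\tag{A.2}$$
Define
$$\mathcal L(\xi,z,p)=\int_0^p(p-p')\rho(\xi,z,p')\,dp'+\int_0^z(F\rho)(\xi,z',0)\,dz'.$$
Let $Z(s,\xi)$ belong to $H^{1,2}_{\rm loc}$ near $[s_0,s_1]\times\mathbb R$, with $Z$ and $Z_\xi$ continuous. For $\chi\in C_c^\infty(\mathbb R)$,
$$\Big[\int\chi\,\mathcal L\,d\xi\Big]_{s_0}^{s_1}=-\int_{s_0}^{s_1}\!\!\int\big(\chi\rho\,(Z_{\xi\xi}-F)+\chi'\mathcal L_p\big)Z_s\,d\xi\,ds,\tag{A.3}$$
where $F,\rho,\mathcal L,\mathcal L_p$ are evaluated at $(\xi,Z,Z_\xi)$.

**Proof.** We have $\mathcal L_{pp}=\rho$. We also have $\mathcal L_z-\mathcal L_{p\xi}-p\mathcal L_{pz}=F\rho$: the two sides agree at $p=0$, and their $p$-derivatives agree by (A.2). For smooth $Z$, differentiating in $s$ and integrating by parts gives (A.3).

For general $Z$, mollify. Then $Z$ and $Z_\xi$ converge locally uniformly, while $Z_s$ and $Z_{\xi\xi}$ converge in $L^2_{\rm loc}$. So (A.3) passes to the limit. $\square$

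### A.4 Proof of Lemma 4.1

Put $\theta=e^{-s}$, $s_i=-\log\theta_i$ and
$$Z(s,\xi)=\theta^{-\gamma}w(t_*-\theta,x_0+\sqrt\theta\,\xi).$$
The coefficient $a$ depends only on the sign of its argument, so (3.3) becomes
$$Z_{\xi\xi}-F(\xi,Z,Z_\xi)=\frac{Z_s}{a(Z)},\qquad F(\xi,z,p)=\frac{\xi p/2-\gamma z}{a(z)}.\tag{A.4}$$

Choose smooth functions $a^{(j)}:\mathbb R\to[\lambda,\Lambda]$ equal to $a$ outside $(-1/j,0)$. Define $F_j$ like $F$, with $a^{(j)}$ in place of $a$. Then $F_j\to F$ at every point.

The equation $y''=F_j(\zeta,y,y')$ has linear growth in $(y,y')$. Its solutions are therefore global and depend smoothly on their data. Given $(\xi,z,p)$, let $y$ be the solution with $y(\xi)=z$ and $y'(\xi)=p$, and set
$$\rho_j(\xi,z,p)=\exp\Big(-\int_0^\xi\frac{\zeta\,d\zeta}{2a^{(j)}(y(\zeta))}\Big).$$
Along every solution, $\frac{d}{d\xi}\rho_j=-(\partial_pF_j)\rho_j$. This is (A.2). Uniformly in $j$,
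$$e^{-\xi^2/(4\lambda)}\le\rho_j\le e^{-\xi^2/(4\Lambda)},$$
and hence
$$|\mathcal L_j|\le C\gamma e^{-\xi^2/(4\Lambda)}(z^2+p^2),\qquad|\partial_p\mathcal L_j|\le e^{-\xi^2/(4\Lambda)}|p|.$$

By (3.4), $Z$ and $Z_\xi$ grow at most polynomially in $\xi$. So do the $L^2$ norms of $Z_s$ and $Z_{\xi\xi}$ on $[s_0,s_1]\times[\xi,\xi+1]$. We may therefore let $\chi\to1$ in (A.3). With (A.4) this gives
$$\frac1\Lambda\iint e^{-\xi^2/(4\lambda)}Z_s^2\le C\gamma\sum_{i=0,1}\theta_i^{-2\gamma}D(\theta_i)+\iint e^{-\xi^2/(4\Lambda)}|F-F_j|\,|Z_s|,$$
where the double integrals are over $[s_0,s_1]\times\mathbb R$. The last term tends to $0$ as $j\to\infty$, by dominated convergence.

Since $s_0+\log2\le s_1$, for a.e. $\xi$ we have
$$Z(s_0+\log2,\xi)^2\le2Z(s_0,\xi)^2+2\int_{s_0}^{s_1}Z_s^2\,ds.$$
Integrate against $e^{-\xi^2/(4\lambda)}$, multiply by $\theta_0^{2\gamma}$ and use $H\le D$. This proves (4.1). $\square$

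### A.5 Proof of Lemma 4.2

(i) The set $\mathcal K'$ is compact because $(t,\phi)\mapsto P_t\phi$ is continuous.

Suppose that $P_{t'}\phi$ is affine for some $t'\in(0,2]$, so that $w(t',\cdot)\equiv0$. Fix $t\in(t'/2,t')$. For small $\theta_1>0$, apply (4.1) with $t_*=t'+\theta_1$ and $\theta_0=2(t_*-t)<t_*$. Here $D(\theta_1)=0$, so letting $\gamma\to\infty$ gives $w(t,\cdot)\equiv0$.

Repeating the argument, $w=G(u_{xx})$ vanishes on $(0,t']\times\mathbb R$. Then $\phi$ is a limit of affine functions and hence affine, contrary to Assumption 4.1.

(ii) Each $f\in\mathcal K'$ has a nonzero centered second difference quotient, and this persists in a neighborhood of $f$. By compactness there are $c,R_0>0$ such that each $f\in\mathcal K'$ has such a quotient of modulus at least $c$, with nodes in $[-R_0,R_0]$. For $f\in C^2$ the quotient is a value of $f''$. Hence
$$\max_{|x|\le R_0}|w(t,x)|\ge c\qquad(\phi\in\mathcal K,\ 0<t\le2).\tag{A.5}$$

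Put $\Gamma=\langle x_0\rangle^2/\tau\ge1$. Constants and fixed powers of $1/\tau$ and $\langle x_0\rangle$ are at most $e^{C\Gamma}$. So (3.4) gives
$$\big(|w|+|w_x|\big)(t,x)\le e^{C\Gamma}\langle x-x_0\rangle^m,\qquad t\in[\tau/2,3\tau].\tag{A.6}$$

Let $t\in[\tau,2\tau]$ and $r\le\frac12$. Take $\theta_0=\tau/2$, $\theta_1=r^4\tau$ and $t_*=t+\theta_1$. By (A.6), $D(\theta_0)\le e^{C\Gamma}$.

By (A.5) and (3.4), $|w(t_*-\theta_0/2,\cdot)|\ge c$ on a subinterval of $[-R_0-1,R_0+1]$ of length $c\tau^2$. On this interval $\xi^2\le C\Gamma$. Hence $H(\theta_0/2)\ge e^{-C\Gamma}$.

Choose $\gamma=C_2\Gamma$, with $C_2$ so large that $4^\gamma H(\theta_0/2)\ge C\gamma\,(D(\theta_0)+1)$ for the constant $C$ of (4.1). Then
$$D(\theta_1)\ge(\theta_1/\theta_0)^{2\gamma}\ge r^{8C_2\Gamma}.$$

In the integral $D(\theta_1)$, the region $|x-x_0|>r\langle x_0\rangle$ is $\{\xi^2>\Gamma/r^2\}$. By (A.6) it contributes at most
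$$\exp\Big(C\Gamma-\frac{\Gamma}{8\Lambda r^2}\Big)\le\tfrac12r^{8C_2\Gamma}$$
for $r\le r_0$, where $r_0$ does not depend on $\Gamma$. The remaining region contributes at most $C$ times the square of the maximum in (ii). The claim follows. $\square$

### A.6 Proof of Theorem 4.1

We keep $\Gamma=\langle x_0\rangle^2/\tau$.

**Step 1: a logarithmic energy bound.** Let $A\ge C_3\Gamma$, where $C_3$ is a sufficiently large constant, and put $k=\sqrt{A/\tau}$. Then $1\le k\le A$. Define
$$\tilde w(s,\xi)=w(s/k^2,\,x_0+\xi/k),\qquad\pi(s)=14\,\mathrm{dist}(s,[A,2A]),$$
$$Z=e^{-\langle\xi\rangle-\pi(s)}\,\tilde w,\qquad R=(Z^2+Z_\xi^2)^{1/2},\qquad V=Z_{\xi\xi}+Z.$$
We work on $s\in[A/2,3A]$, which corresponds to $t\in[\tau/2,3\tau]$.

The function $\pi$ is Lipschitz, and $\langle\xi\rangle$ has bounded first and second derivatives. So (3.3) and the product rule give
$$|Z_s-a(Z)V|\le CR,\tag{A.7}$$
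$$\tfrac13e^{-\langle\xi\rangle-\pi}\big(|\tilde w|+|\tilde w_\xi|\big)\le R\le2e^{-\langle\xi\rangle-\pi}\big(|\tilde w|+|\tilde w_\xi|\big).\tag{A.8}$$
By (A.6), $R\le e^{A-|\xi|/2-\pi(s)}$ when $C_3$ is large. Thus $R<e^{-5A}$ for $s\in\{A/2,3A\}$ and for $|\xi|>12A$.

Choose a smooth $\Theta:[0,\infty)\to[0,1]$ that vanishes on $[0,e^{-5A}]$ and equals $1$ on $[e^{-4A},\infty)$. The functions
$$F=-z,\qquad\rho=\frac{\Theta\big(\sqrt{z^2+p^2}\big)}{z^2+p^2}$$
satisfy (A.2), because $\rho$ is radial in $(z,p)$. The associated $\mathcal L$ and $\mathcal L_p$ vanish on the disk $z^2+p^2\le e^{-10A}$.

Apply (A.3) on $[A/2,3A]$, with $\chi=1$ near $[-12A,12A]$. The boundary terms and the term with $\chi'$ vanish, so $\iint\rho VZ_s=0$. By (A.7),
$$\lambda\iint\rho V^2\le C\iint\rho|V|R.$$
The Cauchy–Schwarz inequality then gives
$$\iint\rho V^2\le C\iint\rho R^2\le C\,\big|\{R\ge e^{-5A}\}\big|\le CA^2.$$
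Since $RR_\xi=Z_\xi V$, we have $|R_\xi|\le|V|$ a.e. where $R>0$. Therefore $\Phi=\log\max\{R,e^{-4A}\}$ satisfies
$$\int_A^{2A}\!\!\int_{\mathbb R}\Phi_\xi^2\,d\xi\,ds\le CA^2.\tag{A.9}$$

**Step 2: times at which $w$ and $w_x$ are both small.** Suppose that $t\in[\tau,2\tau]$ and $(|w|+|w_x|)(t,x_0)\le e^{-4A}$. Put $s=k^2t$. Then $\Phi(s,0)=-4A$ by (A.8).

Apply Lemma 4.2(ii) with $r=e^{-A/(C_1\Gamma)}$, which is at most $r_0$ when $C_3$ is large. With (A.8), it gives a point $\xi$ such that
$$|\xi|\le kr\langle x_0\rangle=r\sqrt{A\Gamma}\le rA,\qquad R(s,\xi)\ge\tfrac13e^{-1-A/2}A^{-1}e^{-A}\ge e^{-2A}.$$
So $\Phi(s,\cdot)$ rises by at least $2A$ over a distance at most $rA$. For a.e. such $s$, this forces $\int\Phi_\xi^2\,d\xi\ge4A/r$.

By (A.9), these $s$ have measure at most $CAr$. The corresponding $t$ have measure at most $C\tau r$. Writing $\varepsilon=e^{-4A}$, we obtain
$$\big|\{t\in[\tau,2\tau]:(|w|+|w_x|)(t,x_0)\le\varepsilon\}\big|\le C\tau\,\varepsilon^{c/\Gamma}.\tag{A.10}$$
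This has been proved for $\varepsilon\le e^{-4C_3\Gamma}$. For larger $\varepsilon$ it holds trivially after increasing $C$.

**Step 3: removing the condition on $w_x$.** Let $Q=Q(\tau,x_0)=[\tau,2\tau]\times J$ and $\varepsilon<1$. For $x\in J$ we have $\langle x\rangle\le2\langle x_0\rangle$. Applying (A.10) at each $x\in J$ and integrating,
$$\big|\{|w|\le\varepsilon,\ |w_x|\le\varepsilon^{1/4}\}\cap Q\big|\le C\varepsilon^{c/\Gamma}|Q|.$$

Let $w^\varepsilon=\max\{-\varepsilon,\min\{w,\varepsilon\}\}$. For a.e. $t$, integration by parts gives
$$\int_J\mathbf 1_{\{|w|\le\varepsilon\}}w_x^2\,dx=\int_Jw^\varepsilon_x\,w_x\,dx\le\varepsilon\Big(2\sup_J|w_x|+\int_J|w_{xx}|\,dx\Big).$$
By (3.4) and Chebyshev's inequality,
$$\big|\{|w|\le\varepsilon,\ |w_x|>\varepsilon^{1/4}\}\cap Q\big|\le\varepsilon^{1/2}e^{C_4\Gamma}|Q|.$$
This is at most $\varepsilon^{1/4}|Q|$ if $\varepsilon\le e^{-4C_4\Gamma}$. In that range we conclude that
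$$|\{|w|\le\varepsilon\}\cap Q|\le C\varepsilon^{c/\Gamma}|Q|.$$
For larger $\varepsilon$ this is again trivial. Since $|w|\le\Lambda|u_{xx}|$, (4.2) follows. $\square$

### A.7 Proof of Lemma 4.3

For $x_0\in\mathbb R$ and $0<r\le1$ put
$$\Omega=\sum_{j=2}^dr^j|\phi^{(j)}(x_0)|\ge cr^d,\qquad f_{x_0,r}(y)=\frac{\phi(x_0+ry)-\phi(x_0)-ry\,\phi'(x_0)}{\Omega}.$$
Each $f=f_{x_0,r}$ satisfies
$$f(0)=f'(0)=0,\qquad\sum_{j=2}^d|f^{(j)}(0)|=1,\qquad|f^{(d+1)}|\le C.$$
The family is therefore relatively compact both in $C_{d+2}$ and in $C^d_{\rm loc}$. The middle identity passes to limits, so the closure of the family satisfies Assumption 4.1.

Scaling gives $\partial_{yy}P_tf_{x_0,r}(y)=r^2\Omega^{-1}u_{xx}(r^2t,x_0+ry)$. Apply Theorem 4.1 to this family on $Q(1,0)$, with $r=\sqrt\tau$. We obtain
$$\big|\{|u_{xx}|\le\varepsilon\}\cap Q(\tau,x_0)\big|\le C(\varepsilon\tau^{-d/2})^c\,|Q(\tau,x_0)|.$$
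Cover $[\varepsilon^{1/d},1]\times J$ by such cylinders, with dyadic $\tau\in[\frac12\varepsilon^{1/d},1]$ and total measure at most $C$. They contribute at most $C\varepsilon^{c/2}$. The remaining strip has measure at most $2\varepsilon^{1/d}$. $\square$

### A.8 Proof of Theorem 4.2

**Step 1: a formula for the remainder.** Let $f=P_{1-s}\phi\in\mathcal K'$ and define
$$v(t,x)=\partial_{xx}P_tf(x)=u_{xx}(1-s+t,x),\qquad z(t,\cdot)=\frac{P_t(f+\varepsilon\psi)-P_tf}{\varepsilon}.$$
The function $z$ solves an equation of the form in (R2), and $|z(t,x)-\psi(x)|\le\overline\sigma\sqrt t$ by (3.2). Applying (R2) to $z-\psi(x_0)$ gives
$$\|z_{xx}\|_{q,Q(\tau,x_0)}\le C\tau^{-1/2}.\tag{A.11}$$

Put
$$g:=z_t-a(v)z_{xx}=\varepsilon^{-1}\big[G(v+\varepsilon z_{xx})-a(v)(v+\varepsilon z_{xx})\big]\ge0.$$
If $g\ne0$, then $0$ lies between $v$ and $v+\varepsilon z_{xx}$, so both numbers have modulus at most $\varepsilon|z_{xx}|$. Hence
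$$g\le\Lambda|z_{xx}|\mathbf 1_\Sigma,\qquad\Sigma=\{|v|\le\varepsilon|z_{xx}|\}.$$

Apply Itô's formula to $z(s-r,X_r^*)$ for $0\le r<s$, with localization. Polynomial growth, (3.1) and monotone convergence allow us to remove the localization and let $r\uparrow s$. The middle term of (4.3) then equals
$$z(s,0)-E\psi(X_s^*)=E\int_0^sg(t,X^*_{s-t})\,dt.\tag{A.12}$$
In particular it is nonnegative.

**Step 2: the estimate on one cylinder.** Let $Q=Q(\tau,x_0)$ with $2\tau\le s$, and let $\nu=\frac12-\frac1q>0$. We have
$$\Sigma\subset\{|v|\le\sqrt\varepsilon\}\cup\{|z_{xx}|\ge\varepsilon^{-1/2}\}.$$
By (A.11) and the inequalities of Hölder and Chebyshev,
$$\|g\|_{2,Q}\le C\tau^{-1/2}\min\Big\{1,\ \frac{|\{|v|\le\sqrt\varepsilon\}\cap Q|}{|Q|}+\frac\varepsilon\tau\Big\}^{\nu}.\tag{A.13}$$

Let $L=|\log\varepsilon|\ge1$. By Theorem 4.1 for the class $\mathcal K'$, the $\nu$-th power of the first fraction is at most
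$$Ce^{-c\tau L/\langle x_0\rangle^2}\le\frac{C\langle x_0\rangle^2}{\tau L}.$$
For $\tau\ge1/L$ we also have $(\varepsilon/\tau)^\nu\le(Le^{-L})^\nu\le C/(\tau L)$. Therefore
$$\|g\|_{2,Q(\tau,x_0)}\le C\tau^{-1/2}\langle x_0\rangle^2\,\eta(\tau),\qquad\eta(\tau)=\min\{1,(\tau L)^{-1}\}.\tag{A.14}$$

If $\phi$ is of finite type, Lemma 4.3 bounds the sum of the two fractions in (A.13) by $C\varepsilon^c\tau^{-3/2}$. Decreasing $\nu$ to $\min\{\nu,\frac16\}$, we obtain (A.14) with $\eta(\tau)=\varepsilon^{c}\tau^{-1/4}$, for a smaller $c$.

**Step 3: summation.** Let $x_j=2j\sqrt\tau$ for $j\in\mathbb Z$. Let $\mathcal A_j$ be the event that $X^*$ visits $[x_j-\sqrt\tau,x_j+\sqrt\tau]$ during $[s-2\tau,s-\tau]$. Applying (R3) at the time of the first such visit,
$$E\int_\tau^{2\tau}(g\mathbf 1_{Q(\tau,x_j)})(t,X^*_{s-t})\,dt\le C\tau\,\|g\|_{2,Q(\tau,x_j)}\,\mathbb P(\mathcal A_j).$$

Let $O$ be the oscillation of $X^*$ on $[s-2\tau,s-\tau]$. At most $2+O/\sqrt\tau$ of the events $\mathcal A_j$ occur, and $EO^2\le C\tau$ by Doob's inequality. Hence
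$$\sum_j\langle x_j\rangle^2\,\mathbb P(\mathcal A_j)\le C\,E\Big[\big(2+O/\sqrt\tau\big)\big(1+\sup_{r\le1}|X_r^*|^2\big)\Big]\le C.$$
With (A.14), this gives
$$E\int_\tau^{2\tau}g(t,X^*_{s-t})\,dt\le C\sqrt\tau\,\eta(\tau).$$

Now sum over $\tau=2^{-i}s$, $i\ge1$. In the general case, (A.12) is at most
$$C\sum_{\tau\le1/L}\sqrt\tau+\frac CL\sum_{\tau>1/L}\tau^{-1/2}\le CL^{-1/2}.$$
For $\phi$ of finite type it is at most $C\varepsilon^c\sum_\tau\tau^{1/4}\le C\varepsilon^c$. $\square$

### A.9 Proof of Corollary 4.2

Fix $\tau\in(0,1)$. Put $n_*=\lfloor N(1-\tau)\rfloor$ and $v_n=u_{xx}(1-t_n,X_n^h)$. By (2.1) and the first estimate in Appendix A.2, $E\langle X_n^h\rangle^m\le C$. For $n<n_*$, (R1) then gives
$$E\big[u(1-t_n,X_n^h)-u(1-t_{n+1},X^h_{n+1})\big]=\Delta t\,E[G(v_n)-a_nv_n]+O_\tau(\Delta t\,h^\alpha).$$
The left sides telescope, and their sum is $O(e_h(\phi))$ by (A.1) and (2.1). Moreover,
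$$G(v_n)-a_nv_n=(\Lambda-\lambda)|v_n|\mathbf 1_{\{a_n\ne a(v_n)\}}.$$
So for every $\eta>0$,
$$\Delta t\sum_{n<n_*}\mathbb P\big(a_n\ne a(v_n),\ |v_n|>\eta\big)\to0.$$

By Theorem 4.3(i), the measures $\Delta t\sum_{n<n_*}\delta_{t_n}\otimes\mu_n^h$ converge weakly to $ds\,\mu_s(dx)$ on $[0,1-\tau]\times\mathbb R$. The set $\{|u_{xx}(1-s,x)|\le\eta\}$ is closed there. By the portmanteau theorem, the upper limit of the quantity in the corollary is at most
$$\tau+\int_0^{1-\tau}\mathbb P\big(|u_{xx}(1-s,X_s^*)|\le\eta\big)\,ds.$$
The integral tends to $0$ as $\eta\downarrow0$, by Theorem 4.1 and (R3). Finally let $\tau\downarrow0$. $\square$

### A.10 Proof of Proposition 5.1

Choose nonempty open intervals $I''\Subset I'\Subset I$, and put $d_0=\mathrm{dist}(I'',\partial I')$. Take $\zeta\in C_c^\infty(I)$ with $0\le\zeta\le1$ and $\zeta=1$ on $I'$. Set
$$\varepsilon=h^{M+2},\qquad\ell^2=\frac{d_0^2}{8\Lambda(M+3)|\log h|},\qquad\chi(x)=\zeta(x)\cos(x/\ell),$$
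$$\mathcal D_t=P_t(\phi+\varepsilon\chi)+P_t(\phi-\varepsilon\chi)-2P_t\phi.$$
Sublinearity gives $\mathcal D_t\ge0$.

**Step 1: $\mathcal D_1(0)\ge c_*\varepsilon$ for small $h$, with $c_*>0$ independent of $h$.** Using the two extreme constant volatilities in (1.2),
$$P_1(\cos)+P_1(-\cos)\ge(e^{-\lambda}-e^{-\Lambda})|\cos|.$$
Each of $P_2(\pm\cos)$ dominates the convolution of $P_1(\pm\cos)$ with the $\mathcal N(0,\overline\sigma^2)$ density. Hence $P_2(\cos)+P_2(-\cos)\ge c_0>0$ on $\mathbb R$.

Let $t=2\ell^2$. On $I'$ we have $\phi=0$ and $\chi=\cos(\cdot/\ell)$. By (3.1), an admissible process started in $I''$ leaves $I'$ by time $t$ with probability at most
$$2e^{-d_0^2/(8\Lambda\ell^2)}=2h\varepsilon.$$
By scaling, $\mathcal D_t\ge(c_0-Ch)\varepsilon$ on $I''$.

Take a continuous $\zeta_0\not\equiv0$ with $0\le\zeta_0\le\mathbf 1_{I''}$. The function $-P_s(-\zeta_0)$ is a nonnegative classical solution of a linear uniformly parabolic equation. By the strong maximum principle it is positive for $s>0$. So the optimal process $X^*$ of $\phi$ satisfies
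$$\mathbb P(X_s^*\in I'')\ge-P_s(-\zeta_0)(0)\ge c_1>0,\qquad s\in[\tfrac12,1].$$

Finally, $P_1f(0)\ge E\,P_tf(X^*_{1-t})$ for every $f\in C_m$, with equality for $f=\phi$. Hence, for small $h$,
$$\mathcal D_1(0)\ge E\,\mathcal D_t(X^*_{1-t})\ge c_1(c_0-Ch)\varepsilon\ge c_*\varepsilon.$$

**Step 2: admissible laws put little mass near the grid.** We periodize the barrier of Hu, Wang and Zheng [4]. The function
$$g(t,x)=t^{-\lambda/(2\Lambda)}e^{-x^2/(4\Lambda t)}$$
satisfies $g_t\ge bg_{xx}$ for all $b\in[\lambda,\Lambda]$. For $\eta\in(0,\frac12)$, so does
$$\tilde g(t,x)=\eta^{\lambda/\Lambda}\sum_{j\in\mathbb Z}g(t+\eta^2,x-j).$$
We have $\tilde g(0,x)\ge e^{-1/(4\Lambda)}$ when $\mathrm{dist}(x,\mathbb Z)\le\eta$, and $\tilde g(1,\cdot)\le C\eta^{\lambda/\Lambda}$.

For every admissible $Y$, the process $\tilde g((1-s)/h^2,Y_s/h)$ is a supermartingale on $[1-h^2,1]$. Therefore
$$\mathbb P\big(\mathrm{dist}(Y_1,h\mathbb Z)\le\eta h\big)\le C\eta^{\lambda/\Lambda}.$$
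Fix $\eta$, independently of $h$, so that the right side is at most $c_*/8$.

**Step 3: hiding the perturbation from the grid.** Choose a smooth 1-periodic function $\Xi:\mathbb R\to[0,1]$ with $\Xi(0)=0$ and with $\Xi(x)=1$ whenever $\mathrm{dist}(x,\mathbb Z)\ge\eta$. Define
$$\psi_h(x)=\varepsilon\,\chi(x)\,\Xi(x/h).$$
This function vanishes on $h\mathbb Z$. For small $h$ we have $\ell\ge h$, so $\|\psi_h\|_{C^M}\le C\varepsilon h^{-M}\le h$. By Step 2, every admissible $Y$ satisfies
$$|E\psi_h(Y_1)-\varepsilon E\chi(Y_1)|\le c_*\varepsilon/8.\tag{A.15}$$

Write $\mu^\pm=\mu_{\phi\pm\psi_h}$. Optimality of $\mu^\pm$ and the bound $\mu^\pm(\phi)\le P_1\phi(0)$ give
$$\pm\mu^\pm(\psi_h)\ge P_1(\phi\pm\psi_h)(0)-P_1\phi(0).$$
Add these two inequalities, and use (1.2), (A.15) and Step 1:
$$\mu^+(\psi_h)-\mu^-(\psi_h)\ge\mathcal D_1(0)-\tfrac14c_*\varepsilon\ge\tfrac34c_*\varepsilon.$$
A further use of (A.15) gives $\mu^+(\chi)-\mu^-(\chi)\ge c_*/2$. Since $\mathrm{Lip}(\chi)\le C/\ell$, we conclude that
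$$\mathcal W(\mu^+,\mu^-)\ge c\,\ell\ge c\,|\log h|^{-1/2}.\qquad\square$$
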